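# Decision-Focused Optimal Transport: A Primal Proof of the Estimation Error Bound

Claude

*Autonomous unpublished manuscript*

**Abstract.** The optimistic decision-focused (DF) divergence of Liu and Liu (2026) is the least expected regret of keeping personalized decisions when a population changes. Their main statistical theorem bounds the error of its plug-in estimator at the rate $B\sqrt{K/n}$, where $K$ is the number of decisions in use, $B$ bounds the regret, and $n$ is the sample size. Its proof uses Kantorovich duality, symmetrization, covering numbers, and Dudley's entropy integral. We give a proof that uses none of these. We label the sample according to a population coupling and then correct the label proportions, at a cost of at most $B$ per unit of mass. This bounds the bias by the error of a multinomial frequency vector, and McDiarmid's inequality completes the argument. We recover the full theorem, including unequal sample sizes and arbitrary dependence between the two samples. Its unspecified universal constant can be taken to be $3/4$.

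**Key words:** decision-focused divergence, semi-discrete optimal transport, sample complexity, regret

## 1. Introduction

A discrepancy between two distributions is useful in practice only if it can be estimated from data. For optimal transport costs, the required sample size typically grows exponentially with the dimension. Decision problems can be more favorable. When each individual receives an optimal extreme point of a linear program, a population uses only finitely many decisions, however rich its coefficient vectors are.

Liu and Liu (2026, Theorem 4) turn this observation into a finite-sample bound for their optimistic DF divergence. The sample used for decision making is easy to handle, since only its $K$ decision shares matter. The sample used for evaluation is harder, since its distribution may be continuous and high-dimensional. They control it through the supremum of an empirical process. Yet the two samples contribute terms of the same order, which raises a question.

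> *Can the error caused by the evaluation sample also be reduced to the error of estimating $K$ proportions?*

### 1.1. Estimation by labeling and rebalancing

The answer is yes. Take any coupling of the two populations, and draw the evaluation sample together with the decisions that the coupling attaches to it. These labels define a transport plan for the sample whose expected regret equals that of the coupling. The plan has one defect: its decision shares are random, whereas they should equal the population shares. The misallocated mass has expectation at most $\frac12\sqrt{K/n}$, and reassigning it costs at most $B$ per unit. This bounds the bias from above. The bias is nonnegative because an average of empirical plans is a population plan. What remains is the fluctuation of one random variable around its mean.

Table 1 compares this argument with the two existing routes to the same rate.

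| Ingredient | Empirical-process route | Regularization route | This paper |
|---|---|---|---|
| Strong duality | yes | yes | no |
| Bounds on dual potentials | yes | yes | no |
| Symmetrization, covering numbers, chaining | yes | no | no |
| Regularized problem and passage to the limit | no | yes | no |
| Fluctuation bound | McDiarmid | Efron–Stein (mean square only) | McDiarmid |

**Table 1.** Ingredients of three proofs of the $\sqrt{K/n}$ rate. The first route is that of Liu and Liu (2026). The second lets the regularization vanish in González-Sanz et al. (2026, Corollary 3.9).

**Contributions.**

- **An elementary proof at full strength (Sections 3 and 4).** We prove the two-sample bound under its original assumptions. The only result we import is McDiarmid's inequality, which the original proof also uses. We do not need the existence of an optimal population coupling.
- **Explicit constants (Sections 4 and 5).** The argument gives the constant $C=3/4$, and its bias bound is attained for every vector of decision shares. It also covers the worst-case regret.

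**Organization of the paper.** Section 2 fixes the setting, and Section 3 states two deterministic lemmas. Section 4 presents the theorem and the bias bound behind it. Section 5 treats the worst-case regret, and Section 6 closes the paper. All proofs are in Appendix A.

### 1.2. Literature review

Three lines of work bear on our argument.

**Decision-focused divergences.** The divergence and the theorem are due to Liu and Liu (2026), and the underlying loss is that of Elmachtoub and Grigas (2022). Our Lemma 1 is the push-forward reduction of Liu and Liu. Our Lemma 2 is their Theorem 1(ii) with the constant $B$. We reprove both. They also note that convexity makes the estimator biased upward, but they do not use this fact to bound its error.

**Statistical optimal transport.** Hundrieser et al. (2024) show that the empirical transport cost converges at a rate set by the simpler marginal, which is $n^{-1/2}$ in the semi-discrete case. For the Euclidean cost, del Barrio et al. (2024) obtain a bound with square-root dependence on the number of atoms. Both bounds rest on duality and entropy integrals.

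For regularized transport, the convexity technique of Stromme (2023) avoids chaining. González-Sanz et al. (2026) use it to prove a mean-square bound of order $K/n$ for independent samples of equal size, with a constant that stays bounded as the regularization vanishes. That technique tests the population solution on the sample and prices the resulting marginal errors with dual potentials. Our bias bound can be viewed as a primal counterpart, in which the marginal error is repaired directly.

**Primal constructions.** The devices we combine have precedents. Kato and Wang (2026) sample from an optimal population coupling to bound empirical $W_p^p$ costs without empirical processes. Their argument matches midpoints and expands the Euclidean power cost. Averages of empirical plans are studied as expected batch plans by Boïté et al. (2026). Concentration of empirical transport costs around their means is standard; see Weed and Bach (2019). Pairing Jensen's inequality with a policy built from a deterministic solution is the classical pattern of fluid bounds in revenue management (Gallego and van Ryzin 1994). Our contribution is the observation that labeling and rebalancing replace the entire dual analysis in the semi-discrete bound.

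## 2. The Decision-Focused Divergence

### 2.1. Downstream problem and regret

Let $S\subset\mathbb R^d$ be a nonempty polytope with extreme points $w_1,\dots,w_M$. Fix a measurable oracle $w^*$ that maps each $x\in\mathbb R^d$ to an extreme point minimizing $w^\top x$ over $S$. The decision regions $D_i:=\{x:w^*(x)=w_i\}$ partition $\mathbb R^d$. The regret of decision $w_i$ at the coefficient vector $y$ is
$$c_i(y):=y^\top w_i-\min_{w\in S}y^\top w\ \ge 0 .$$
An individual who moves from $x$ to $y$ and keeps the decision $w^*(x)$ loses
$$\ell(x,y):=c_i(y)\qquad\text{for }x\in D_i. \tag{1}$$

### 2.2. The divergence and standing assumptions

Write $\Gamma(\mu,\nu)$ for the set of couplings of two probability measures $\mu$ and $\nu$. The *regret* of a coupling $\gamma$ is $\int\ell\,d\gamma$.

**Definition 1 (Optimistic DF divergence; Liu and Liu 2026).**
$$W^{\mathrm O}_{\mathrm{DF}}(\mu,\nu):=\inf_{\gamma\in\Gamma(\mu,\nu)}\int \ell\,d\gamma .$$

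From now on, $\mu$ is an arbitrary probability measure on $\mathbb R^d$, and $\nu$ is supported on a bounded set $\mathcal Y$. Number the extreme points so that $\mu(D_i)>0$ exactly when $i\le K$, and set
$$p:=\big(\mu(D_1),\dots,\mu(D_K)\big),\qquad B:=\max_{i\le K}\,\sup_{y\in\mathcal Y}c_i(y).$$
Our $K$ is the $K_\mu$ of Liu and Liu. Since the $c_i$ are continuous, we may take $\mathcal Y$ closed without changing $B$. Beyond (1), the proof of the theorem uses only that the $c_i$ are measurable and satisfy
$$0\le c_i(y)\le B\qquad (i\le K,\ y\in\mathcal Y). \tag{2}$$

For probability vectors $q,q'\in\mathbb R^K$, the total variation distance is
$$d_{\mathrm{TV}}(q,q'):=\tfrac12\sum_i|q_i-q_i'|=\sum_i(q_i-q'_i)_+ .$$

## 3. Push-Forward Reduction and Rebalancing

By (1), a coupling matters only through the part of the evaluation population that it assigns to each decision. We work with these parts directly.

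**Definition 2 (Split).** Let $q\in\mathbb R^K$ be a probability vector and $\rho$ a probability measure on $\mathcal Y$. A *$q$-split* of $\rho$ is a tuple of nonnegative measures $(\rho_1,\dots,\rho_K)$ with $\sum_i\rho_i=\rho$ and $\rho_i(\mathcal Y)=q_i$. Its *cost* is $\sum_i\int c_i\,d\rho_i$. The infimum of the cost over all $q$-splits of $\rho$ is denoted by $V(q,\rho)$.

Splits always exist, since one may take $\rho_i=q_i\rho$.

**Lemma 1 (Push-forward reduction).** *Let $q$ and $\rho$ be as in Definition 2.*

*(i) Let $\mu'$ be a probability measure with $\mu'(D_i)=q_i$ for $i\le K$. The regrets of the couplings in $\Gamma(\mu',\rho)$ are exactly the costs of the $q$-splits of $\rho$. In particular, $W^{\mathrm O}_{\mathrm{DF}}(\mu',\rho)=V(q,\rho)$.*

*(ii) Let $P_n(q)$ be the polytope of nonnegative $K\times n$ matrices with row sums $q_i$ and column sums $1/n$. For $y_1,\dots,y_n\in\mathcal Y$,*
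$$V\Big(q,\frac1n\sum_{j}\delta_{y_j}\Big)=\min_{\Pi\in P_n(q)}\sum_{i,j}\Pi_{ij}\,c_i(y_j). \tag{3}$$

The polytope in (3) does not depend on the points $y_j$. The next lemma bounds the price of correcting a split that has the wrong shares.

**Lemma 2 (Rebalancing).** *For all probability vectors $q,q'\in\mathbb R^K$ and every probability measure $\rho$ on $\mathcal Y$,*
$$|V(q,\rho)-V(q',\rho)|\le B\,d_{\mathrm{TV}}(q,q').$$

Lemma 2 immediately controls the error from sampling $\mu$. The point of our proof is that it also controls the bias from sampling $\nu$.

## 4. Finite-Sample Estimation Error Bound

Let $X_1,\dots,X_{n_\mu}$ be i.i.d. with law $\mu$, and let $Y_1,\dots,Y_{n_\nu}$ be i.i.d. with law $\nu$. The dependence between the two samples is arbitrary. Their empirical measures are $\hat\mu_{n_\mu}$ and $\hat\nu_{n_\nu}$.

**Theorem 1 (Two-sample concentration).** *For every $\delta\in(0,1)$, with probability at least $1-\delta$,*
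$$
\Big|W^{\mathrm O}_{\mathrm{DF}}(\hat\mu_{n_\mu},\hat\nu_{n_\nu})-W^{\mathrm O}_{\mathrm{DF}}(\mu,\nu)\Big|
\le\frac B2\sqrt{\frac K{n_\mu}}+\frac{3B}4\sqrt{\frac K{n_\nu}}
+B\sqrt{\frac{\log(2/\delta)}{2n_\mu}}+B\sqrt{\frac{\log(2/\delta)}{2n_\nu}}. \tag{4}
$$

This is Theorem 4 of Liu and Liu (2026), with $3/4$ in place of their universal constant $C$. The other three terms are unchanged.

Both $\sqrt K$ terms come from one quantity. Let $\tilde p$ be the frequency vector of $n$ independent labels with law $p$, and put $\eta_n:=\mathbb E\,d_{\mathrm{TV}}(\tilde p,p)$. Each $\tilde p_i$ has mean $p_i$ and variance $p_i(1-p_i)/n$, so two applications of the Cauchy–Schwarz inequality give
$$\eta_n\le\frac12\sum_{i=1}^K\sqrt{\frac{p_i(1-p_i)}{n}}\le\frac12\sqrt{\frac Kn}. \tag{5}$$

**Lemma 3 (Bias from the evaluation sample).** *Let $\hat\nu_n$ be the empirical measure of $n$ independent draws from $\nu$. Then*
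$$0\le\mathbb E\,V(p,\hat\nu_n)-V(p,\nu)\le B\,\eta_n. \tag{6}$$

Lemma 3 answers the question in the introduction, and it takes the place of both duality and chaining. No uniform law of large numbers is needed, because each inequality in (6) is proved by exhibiting a feasible split. The upper bound cannot be improved.

**Proposition 1 (Sharpness of the bias bound).** *For every $K\ge2$ and every probability vector $p\in\mathbb R^K$ with positive entries, there is an instance with decision shares $p$ and $B=1$ in which the upper bound in (6) is an equality for all $n$.*

**Remark 1 (Rarely used decisions).** The proof of Theorem 1 bounds the error with
$$B\eta_{n_\mu}+B\eta_{n_\nu}+\frac{B}{4\sqrt{n_\nu}}$$
in place of the first two terms of (4). By (5), $K$ may therefore be replaced by $(\sum_i\sqrt{p_i})^2\in[1,K]$ in both terms. Liu and Liu obtain this refinement for the first term only.

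## 5. Extension: Worst-Case Regret

Liu and Liu also study the least favorable coupling, whose regret is
$$R^{\mathrm{WC}}(\mu,\nu):=\sup_{\gamma\in\Gamma(\mu,\nu)}\int\ell\,d\gamma .$$
Their estimation bound for this quantity follows from the same argument.

**Corollary 1 (Two-sample concentration for $R^{\mathrm{WC}}$).** *Theorem 1 remains true with $R^{\mathrm{WC}}$ in place of $W^{\mathrm O}_{\mathrm{DF}}$.*

## 6. Conclusion

The parametric rate of the optimistic DF divergence has an elementary explanation. A population coupling, applied to a sample, fails to be feasible only through $K$ proportions, and these are cheap to correct. This yields the bound of Liu and Liu (2026) with an explicit constant. After the reduction to splits, the argument uses only (2), so it applies to every semi-discrete transport problem with a bounded measurable cost.

## Appendix A. Proofs

### A.1. Proofs for Section 3

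**Proof of Lemma 1.** (i) A coupling $\gamma$ gives the split $\rho_i:=\gamma(D_i\times\cdot)$. A split gives the coupling $\gamma:=\sum_{i:q_i>0}\mu'(\,\cdot\mid D_i)\otimes\rho_i$. In both cases, the regret equals the cost by (1).

(ii) A matrix $\Pi\in P_n(q)$ gives the split $\rho_i:=\sum_j\Pi_{ij}\delta_{y_j}$, whose cost is the sum in (3). Every split arises in this way: divide $\rho_i(\{y\})$ equally among the indices $j$ with $y_j=y$. ∎

**Proof of Lemma 2.** We may assume that $\tau:=d_{\mathrm{TV}}(q,q')>0$. Given a $q$-split $(\rho_i)$, we pool the surpluses and hand them to the decisions that are short of mass. Let $a_i:=(q_i-q_i')_+/q_i\in[0,1]$, with $a_i:=0$ if $q_i=0$, and define
$$\sigma:=\sum_i a_i\rho_i,\qquad \rho_i':=(1-a_i)\rho_i+\frac{(q_i'-q_i)_+}{\tau}\,\sigma .$$
The pool $\sigma$ has mass $\tau$, so $\rho_i'$ has mass $q_i'$. Also $\sum_i\rho_i'=\rho$, so $(\rho_i')$ is a $q'$-split. By (2), removing the pool does not increase the cost, and reassigning it adds at most $B\tau$. Hence $V(q',\rho)\le V(q,\rho)+B\tau$. The reverse inequality follows by symmetry. ∎

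### A.2. Proofs for Section 4

**Proof of Lemma 3.** *Upper bound: label and rebalance.* Fix a $p$-split $(\nu_i)$ of $\nu$. Draw i.i.d. pairs $(I_j,Y_j)$, $j\le n$, with
$$\mathbb P(I_j=i,\ Y_j\in A)=\nu_i(A).$$
Then $I_j\sim p$ and $Y_j\sim\nu$. The expectation in (6) depends only on the law of the sample, so we may form $\hat\nu_n$ from these $Y_j$.

Let $\tilde p$ be the frequency vector of the labels $I_j$. The measures $\frac1n\sum_{j:I_j=i}\delta_{Y_j}$ form a $\tilde p$-split of $\hat\nu_n$, so Lemma 2 gives
$$V(p,\hat\nu_n)\le\frac1n\sum_{j=1}^n c_{I_j}(Y_j)+B\,d_{\mathrm{TV}}(\tilde p,p).$$
The right side has expectation $\sum_i\int c_i\,d\nu_i+B\eta_n$. Now take the infimum over $(\nu_i)$.

*Lower bound: average.* Order the finitely many vertices of $P_n(p)$, and let $\Pi$ be the first one that attains the minimum in (3) at $Y_1,\dots,Y_n$. This choice is measurable. Define measures
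$$\bar\nu_i(A):=\mathbb E\sum_{j}\Pi_{ij}\,\mathbf 1\{Y_j\in A\}.$$
The row sums of $\Pi$ give $\bar\nu_i(\mathcal Y)=p_i$, and the column sums give $\sum_i\bar\nu_i=\nu$. Thus $(\bar\nu_i)$ is a $p$-split of $\nu$, and
$$V(p,\nu)\le\sum_i\int c_i\,d\bar\nu_i=\mathbb E\sum_{i,j}\Pi_{ij}\,c_i(Y_j)=\mathbb E\,V(p,\hat\nu_n).\qquad∎$$

The proof of the theorem uses the bounded differences inequality of McDiarmid (1989), in the following form. *Let $Z$ be a measurable function of $n$ independent random variables, and suppose that changing any one argument changes $Z$ by at most $B/n$. Then, for every $t>0$, each of the events $\{Z-\mathbb EZ>Bt/\sqrt n\}$ and $\{\mathbb EZ-Z>Bt/\sqrt n\}$ has probability at most $e^{-2t^2}$.*

**Proof of Theorem 1.** *Step 1: Splitting the error.* Almost surely, the first sample lies in $D_1\cup\dots\cup D_K$ and the second lies in $\mathcal Y$. The vector $\hat p:=(\hat\mu_{n_\mu}(D_i))_{i\le K}$ is the frequency vector of $n_\mu$ independent labels with law $p$. Put
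$$G:=B\,d_{\mathrm{TV}}(\hat p,p),\qquad F:=V(p,\hat\nu_{n_\nu}).$$
By Lemma 1, the left side of (4) equals $|V(\hat p,\hat\nu_{n_\nu})-V(p,\nu)|$. By Lemma 2 and then Lemma 3, this is at most
$$G+|F-V(p,\nu)|\ \le\ G+|F-\mathbb EF|+B\eta_{n_\nu}. \tag{7}$$

*Step 2: Bounded differences.* Changing one label moves $\hat p$ by at most $1/n_\mu$ in total variation, so it changes $G$ by at most $B/n_\mu$. Changing one $Y_j$ changes the sum in (3) by at most $B\sum_i\Pi_{ij}=B/n_\nu$ for every $\Pi\in P_{n_\nu}(p)$, so it changes the minimum $F$ by at most $B/n_\nu$.

Let $t:=\sqrt{\log(2/\delta)/2}$. Then $t>0.58$, so $t+\frac18>\log2$, and
$$e^{-2t^2}=\frac\delta2,\qquad 2e^{-2(t+1/4)^2}=\delta\,e^{-t-1/8}\le\frac\delta2 .$$
Since $\mathbb EG=B\eta_{n_\mu}$, McDiarmid's inequality shows that each of the bounds
$$G\le B\eta_{n_\mu}+\frac{Bt}{\sqrt{n_\mu}},\qquad |F-\mathbb EF|\le\frac{B(t+1/4)}{\sqrt{n_\nu}}$$
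fails with probability at most $\delta/2$. Each bound involves only one of the samples. By the union bound, both hold with probability at least $1-\delta$, whatever the dependence between the samples. On that event, (7) is at most
$$B\eta_{n_\mu}+B\eta_{n_\nu}+\frac{B}{4\sqrt{n_\nu}}+\frac{Bt}{\sqrt{n_\mu}}+\frac{Bt}{\sqrt{n_\nu}} .$$
Now (5) and $K\ge1$ give (4). ∎

**Proof of Proposition 1.** Let $S$ be the convex hull of the unit vectors $e_1,\dots,e_K\in\mathbb R^K$. Take $\mathcal Y=\{-e_1,\dots,-e_K\}$ and $\mu=\nu=\sum_ip_i\delta_{-e_i}$. Then $w^*(-e_i)=e_i$ and $c_i(-e_j)=\mathbf 1\{i\ne j\}$. Hence the decision shares are $p$, $B=1$, and $V(p,\nu)=0$.

Write $\hat\nu_n=\sum_i\tilde p_i\delta_{-e_i}$. Every $p$-split $(\rho_i)$ of $\hat\nu_n$ has cost
$$1-\sum_i\rho_i(\{-e_i\})\ \ge\ 1-\sum_i\min(p_i,\tilde p_i)=d_{\mathrm{TV}}(\tilde p,p).$$
Therefore $\mathbb E\,V(p,\hat\nu_n)\ge\eta_n$, and Lemma 3 gives equality. ∎

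### A.3. Proof for Section 5

**Proof of Corollary 1.** The costs $B-c_i$ also satisfy (2). Let $V'$ be the value in Definition 2 for these costs. Since the parts of a split have total mass one, Lemma 1(i) gives $R^{\mathrm{WC}}(\mu,\nu)=B-V'(p,\nu)$ and, almost surely, $R^{\mathrm{WC}}(\hat\mu_{n_\mu},\hat\nu_{n_\nu})=B-V'(\hat p,\hat\nu_{n_\nu})$. The bound on $|V(\hat p,\hat\nu_{n_\nu})-V(p,\nu)|$ in the proof of Theorem 1 used only measurability and (2), so it holds for $V'$ as well. ∎
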